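# EXACT REDUCTION OF ABSORBING CONTINUOUS-TIME MARKOV DECISION PROCESSES TO A PRESCRIBED DISCOUNT FACTOR CAN REQUIRE EXPONENTIALLY MANY STATE–ACTION PAIRS

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite absorbing continuous-time Markov decision process can be rewritten as a discounted model, with a discount factor that depends on the transition rates. We ask whether additional states can remove this dependence. The new model is arbitrary, except that its costs are linear in the original cost rates and the two optimal values agree exactly for all nonnegative cost rates. For every $\beta<1$ and arbitrarily large $n$, we construct an absorbing model with $n$ states and at most two actions per state for which every such reformulation with discount factor at most $\beta$ has $2^{\Omega(n)}$ state–action pairs. Since $2^n$ pairs always suffice, the order of the exponent is optimal. The rates depend on $\beta$, and some are doubly exponentially small in $n$. A bound of the same order holds for exact reformulations of discounted models as discrete-time finite-horizon models. For one family of examples we also determine the trade-off between size and discount factor, up to factors polynomial in $n$.

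*Keywords:* CTMDP; total cost; discount factor; occupation measure; lower bound

2020 Mathematics Subject Classification: Primary 90C40; Secondary 60J27; 68Q17

## 1. Introduction

A discounted continuous-time Markov decision process (CTMDP) is an absorbing one in which absorption occurs at a constant rate. Guo, Vykertas and Zhang [4] developed dynamic programming and the convex analytic approach for general absorbing CTMDPs with total cost criteria. As motivation, they remarked that absorbing models cannot in turn be recovered from discounted ones, and that uniformization may be unavailable when the rates are unbounded.

For finite models these remarks need a quantitative form, because reductions do exist. The transformation of Hoffman and Veinott [11], extended to infinite spaces by Feinberg and Huang [3], turns a model making at most $J$ jumps in expectation into a discrete-time model with discount factor $1-1/J$. Uniformization [10] turns a CTMDP with discount rate $\alpha$ and rates at most $\Lambda$ into one with discount factor $\Lambda/(\Lambda+\alpha)$. Both keep essentially the same state space, and in both the factor may be arbitrarily close to 1. This matters because guarantees for discounted models, such as Ye's bound for policy iteration [12], deteriorate with the effective horizon $1/(1-\beta)$. A moderately larger model with a horizon independent of the rates would transfer these guarantees to all finite absorbing models.

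We show that such a model need not exist. Call a model a *reformulation* of another if its costs are linear in the original cost rates and its optimal value is the same for all nonnegative cost rates. Its *size* is its number of state–action pairs. We prove three results.

Firstly, for every $H\ge1$ and every $n$ divisible by 12, there is an absorbing CTMDP with $n$ states and at most two actions per state whose reformulations with effective horizon at most $H$ all have size $2^{\Omega(n)}$ (Theorem 1). The implied constant is absolute, so $H$ may be any function of $n$. Listing the deterministic stationary policies gives size at most $2^n$.

Secondly, the same bound holds for acyclic reformulations of certain models that make only $O(n)$ jumps in expectation (Theorem 2). Thus the limit in the value iteration of [4, Theorem 1] cannot be replaced by an exact backward recursion of subexponential length.

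Thirdly, for a family of models making at most $J$ jumps in expectation, the least size at horizon $H$ is $\log J/\log(4H)$, up to powers of $\log\log J$, over the range of $H$ given in Theorem 3.

We know of no earlier superpolynomial lower bound for reductions to discounted models that may enlarge the state space. Lower bounds for particular algorithms, such as [2], concern the model as given. The closest work is on tropical circuits, which describe backward recursions. Jerrum and Snir [7] proved exponential bounds by showing that each gate serves few solutions, and our counting follows this plan. Hertrich and Loho [5] obtained bounds for monotone networks from extension complexity. Hertrich and Stargalla [6] proved exponential bounds for combinatorial optimization problems when multiplication by positive scalars is allowed. Our setting differs in three ways. (i) These circuits are acyclic, whereas a discounted model has cycles, and there is no last gate from which to argue by induction. (ii) Our polytopes have $O(n)$ facets, so extension complexity gives no superlinear bound. (iii) Each of our models is a small reformulation of itself, so the proof must detect the value of the discount factor.

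Section 2 defines the models and their reformulations. Section 3 constructs the examples and describes the structure of their reformulations. The exponential bounds are proved in Section 4 and the trade-off in Section 5. Section 6 applies the results to uniformization and value iteration, and Section 7 concludes.

## 2. Description of the mathematical model

**Notation.** Inequalities between vectors are coordinatewise, $\langle\cdot,\cdot\rangle$ is the usual inner product, and $e_\xi$ is the unit vector with index $\xi$. We write $\mathbb R_+=[0,\infty)$. Logarithms are to base 2, and intervals of indices consist of integers.

### 2.1. Finite absorbing models

A model $M$ has a finite state space $X\cup\{\Delta\}$, an initial state $x_0\in X$, finite nonempty action sets $A(x)$, and conservative transition rates $q(x'\mid x,a)$. The state $\Delta$ is absorbing and cost free, and is not counted among the states. Put
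$$K=\{(x,a):x\in X,\ a\in A(x)\},\qquad q_x(a)=-q(x\mid x,a).$$
The *size* of $M$ is $|K|$. An initial distribution can be accommodated by adding one state with one action.

All models are assumed to satisfy the drift condition of [4].

**Condition 1.** There are $\rho>0$ and a function $w$, with $w\ge1$ on $X$ and $w(\Delta)=0$, such that $\sum_{x'}q(x'\mid x,a)w(x')\le-\rho w(x)$ on $K$.

For finite models this is equivalent to almost sure absorption from every state under every deterministic stationary policy. Conditions 1–5 of [4] then hold for all cost rates.

The occupation measure $\eta\in\mathbb R_+^K$ of a policy records the expected time spent in each state–action pair. Let $\mathcal D_x$ be the set of occupation measures of history-dependent policies started at $x$, and let $\mathcal D=\mathcal D_{x_0}$. We use the finite case of [4, Theorems 1, 2 and 4].

**Lemma 1.** (a) *The set $\mathcal D_x$ consists of the $\eta\in\mathbb R_+^K$ satisfying*
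$$\mathbf 1_{\{x'=x\}}+\sum_{(x'',a)\in K}q(x'\mid x'',a)\,\eta(x'',a)=0,\qquad x'\in X. \tag{1}$$
*It is the convex hull of the occupation measures of deterministic stationary policies.*

(b) *For $c\in\mathbb R^K$, the function $u^*(x)=\min_{\eta\in\mathcal D_x}\langle c,\eta\rangle$, with $u^*(\Delta)=0$, satisfies*
$$\min_{a\in A(x)}\Big\{c(x,a)+\sum_{x'}q(x'\mid x,a)u^*(x')\Big\}=0,\qquad x\in X.$$

The jump probabilities are $p(x'\mid x,a)=q(x'\mid x,a)/q_x(a)$ for $x'\ne x$, and $p(x\mid x,a)=0$. A *successor* of $(x,a)$ is a state $x'\in X$ with $p(x'\mid x,a)>0$. For a deterministic stationary policy $\varphi$, let $P_\varphi$ be the matrix of jump probabilities on $X$.

**Definition 1.** Let $\beta(M)$ be the largest spectral radius of the matrices $P_\varphi$. The *effective horizon* of $M$ is $H(M)=1/(1-\beta(M))$.

Spectral radii are used in this role in [11] and [1]. If $J(M)$ is the largest expected number of jumps, over all initial states and policies, then $H(M)\le J(M)$. The definition covers the usual targets of a reduction.

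- A discrete-time model with transition law $\hat p$ and discount factor $\beta$ has the same occupation measures as the model with $q=\beta\hat p-I$ on $X$. Its effective horizon is at most $1/(1-\beta)$.
- A CTMDP with discount rate $\alpha$ and rates at most $\Lambda$ has effective horizon at most $1+\Lambda/\alpha$.
- A model is acyclic exactly when $H(M)=1$. This includes discrete-time finite-horizon models, with time as part of the state.

### 2.2. Reformulations

**Definition 2.** A *reformulation* of $M$ is a model $M'$, with set of pairs $K'$ and set of occupation measures $\mathcal D'$, together with a map $f\colon K'\to\mathbb R^K$, such that
$$\min_{\eta'\in\mathcal D'}\sum_{(x,a)\in K'}\eta'(x,a)\langle c,f(x,a)\rangle=\min_{\eta\in\mathcal D}\langle c,\eta\rangle\qquad\text{for all }c\in\mathbb R_+^K. \tag{2}$$

No correspondence between states or policies is required, and $f$ may have negative entries. Both $M'$ and $f$ may depend on the rates of $M$ in any way. In the terminology of [4, Section 4.2],
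$$\mathcal V'=\Big\{\sum_{(x,a)\in K'}\eta'(x,a)f(x,a):\eta'\in\mathcal D'\Big\}$$
is a space of performance vectors, and (2) holds in particular if $\mathcal V'=\mathcal D$.

**Remark 1.** A model with $n$ states and at most two actions per state has an acyclic reformulation of size at most $2^n$. Take one state, with one action for each deterministic stationary policy $\varphi$. This action leads to $\Delta$ at rate 1, and its vector $f$ is the occupation measure of $\varphi$.

**Remark 2.** Suppose that $\mathcal V'\subseteq\mathcal D$, so that every policy of $M'$ is matched by a policy of $M$. Then approximation within any finite factor, for all $c\ge0$, already implies (2). Indeed, let $c$ be the indicator of the pairs not selected by $\varphi$. Both optimal values are 0, so $\mathcal V'$ contains the occupation measure of $\varphi$. Our bounds therefore cover such approximations too.

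## 3. Restart models and their reformulations

### 3.1. A normal form

The next lemma combines two known devices. The restriction to actions attaining the minimum in the Bellman equation is as in the proof of [4, Theorem 4]. The shift of costs is a potential transformation [9], and its acyclic version appears in [5, Proposition 3.2].

**Lemma 2.** *Let $(M',f)$ be a reformulation of $M$. Let $E\subseteq K$ be a set of coordinates each of which vanishes somewhere on $\mathcal D$, and let $\mathcal P$ be the projection of $\mathcal D$ to $\mathbb R^E$. After deleting some states and actions of $M'$, one can choose vectors $g(x,a)\in\mathbb R_+^E$ so that the solutions of*
$$v_x^\varphi=g(x,\varphi(x))+\sum_{x'\ne\Delta}p'(x'\mid x,\varphi(x))\,v_{x'}^\varphi \tag{3}$$
*have the following properties. Here $\varphi$ ranges over the remaining deterministic stationary policies.*

(a) *$\mathcal P$ is the convex hull of the vectors $v^\varphi_{x_0'}$, where $x_0'$ is the initial state of $M'$.*

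(b) *If a linear functional $d$ is constant on $\mathcal P$, then $d(v_x^\varphi)$ does not depend on $\varphi$, for every $x$.*

*Proof.* By (2) and separation, $\mathcal V'+\mathbb R_+^K=\mathcal D+\mathbb R_+^K$. The vector $c^\circ(x,a)=-\sum_{x'}q(x'\mid x,a)w(x')$ is strictly positive, and (1) gives $\langle c^\circ,\eta\rangle=w(x_0)$ on $\mathcal D$. Hence the set of minimizers of $\langle c^\circ,\cdot\rangle$ over $\mathcal V'$ is exactly $\mathcal D$.

Let $u^*$ be the value function of $M'$ for the cost rate $\langle c^\circ,f\rangle$. Let $\delta(x,a)\ge0$ be the corresponding expression in braces in Lemma 1(b). By (1), the cost of $\eta'\in\mathcal D'$ equals $u^*(x_0')+\langle\delta,\eta'\rangle$. Delete all actions with $\delta>0$, and then all states that cannot be reached from $x_0'$. By Lemma 1(a), the space of performance vectors is now $\mathcal D$. After projecting $f$ to $\mathbb R^E$, it is $\mathcal P$.

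Let $\mathcal V_x$ be the space of performance vectors from $x$ in this model. The stationary policy that chooses actions uniformly has a strictly positive occupation measure $\eta'$. If $\eta_1,\eta_2$ are occupation measures from $x$, then, by (1), $\eta'+\varepsilon(\eta_1-\eta_2)$ is an occupation measure from $x_0'$ for small $\varepsilon>0$. So a linear functional that is constant on $\mathcal P$ is constant on $\mathcal V_x$.

Finally, let $m_x$ be the coordinatewise minimum of $\mathcal V_x$, and put
$$g(x,a)=\frac{f(x,a)}{q'_x(a)}+\sum_{x'\neq\Delta}p'(x'\mid x,a)\,m_{x'}-m_x .$$
Lemma 1(b), applied to each coordinate, gives $g\ge0$. The solution of (3) is the performance vector of $\varphi$ from $x$, minus $m_x$. Since $m_{x_0'}=0$ by the choice of $E$, both assertions follow. ∎

We call the resulting model, with the vectors $g$, a *normal form*. Passing to it increases neither the size nor $\beta(M')$.

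### 3.2. The restart model

Fix an integer $b\ge1$, an even integer $k\ge2$, and a real number $R>1$. A job consists of $L=kb$ *stages*, divided into consecutive *blocks* $B_1,\dots,B_k$ of length $b$. Put
$$\omega_i=2^{(i-1)\bmod b},\qquad t=\tfrac12k(2^b-1),\qquad\sigma=R^{-t}.$$

The model $M(b,k,R)$ has an idle state $o$, which is initial, and states $(i,u)$ for $1\le i\le L$. Here $u\in\{0,1\}$ records the previous action, and $u=0$ when $i=1$. There are $n=2L$ states.

- The state $o$ has one action. It leads to $(1,0)$ at rate 1 and to $\Delta$ at rate $\sigma$.
- The state $(i,u)$ has actions $a\in\{0,1\}$. Action $a$ leads to $(i+1,a)$ at rate $R^{-\omega_ia}$ and to $o$ at rate $1-R^{-\omega_ia}$. We read $(L+1,a)$ as $\Delta$.

Thus a failure forces a restart, and the process ends when the job is completed or abandoned.

For a word $z\in\{0,1\}^L$, put $z_0=0$ and $\nu_i=\nu_i(z)=\sum_{j\le i}\omega_jz_j$. A deterministic stationary policy acts along some word $z$, and every word occurs. The nonzero entries of its occupation measure are
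$$\eta(o)=\frac1{\sigma+R^{-\nu_L}},\qquad\eta(i,z_{i-1},z_i)=\frac{R^{-\nu_{i-1}}}{\sigma+R^{-\nu_L}}. \tag{4}$$
Each visit to $o$ ends in absorption with probability $\sigma/(1+\sigma)$, so Condition 1 holds. The all-ones word makes $R^t$ visits to $o$ on average. Hence
$$R^t\le J(M(b,k,R))\le(L+1)(R^t+2). \tag{5}$$

Let $E$ consist of all pairs $(i,u,a)$, and let $\mathcal P$ be the projection of $\mathcal D$ to $\mathbb R^E$. By (4), Lemma 2 applies. Define the linear functionals
$$d_{i,a}(y)=R^{-\omega_ia}\sum_uy(i,u,a)-\sum_{a'}y(i+1,a,a'),\qquad d_i=d_{i,0}+d_{i,1}\qquad(i<L),$$
$$d_L(y)=\sigma\sum_ay(1,0,a)+\sum_{u,a}R^{-\omega_La}y(L,u,a).$$
By (4), $d_{i,a}=0$ and $d_L=1$ on $\mathcal P$. Let $y^z$ be the projection of (4), and let $E_z=\{(i,z_{i-1},z_i):1\le i\le L\}$. The equations just noted show that $y^z$ is the only point of $\mathcal P$ supported on $E_z$. It is therefore a vertex of $\mathcal P$.

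We use the words for which completion and abandonment are equally likely:
$$Z=\{z\in\{0,1\}^L:\nu_L(z)=t\}.$$
Each block of a word is the binary expansion of an integer in $[0,2^b-1]$, called its *value*. The sum of $k$ independent uniform values has a symmetric unimodal law with centre $t$ and at most $k2^b$ atoms. Thus
$$|Z|\ge2^{b(k-1)}/k. \tag{6}$$

### 3.3. Levels and the spectral radius

Fix a normal form $M'$ of a reformulation of $M(b,k,R)$. From now on, $x$ denotes a state of $M'$. By Lemma 2(b), we may write $d_{i,a}(x)$ and $d_i(x)$ for the values of these functionals at $v_x^\varphi$. Define the sets of stages
$$T_x=\{i<L:d_{i,a}(x)\ne0\text{ for some }a\},$$
$$T_{x,a}=\{i:g(x,a)\text{ has a nonzero coordinate at stage }i\}.$$

For each $z\in Z$, Lemma 2(a) provides a policy $\varphi_z$ with $v^{\varphi_z}_{x_0'}=y^z$. We say that $z$ *uses* the state $x$, and the pair $(x,\varphi_z(x))$, if $x$ can be reached from $x_0'$ under $\varphi_z$. The *levels* of such a state are
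$$\ell_i(x)=R^{\nu_{i-1}}\,v_x^{\varphi_z}(i,z_{i-1},z_i)\ge0,\qquad1\le i\le L.$$
They depend on $z$, whereas the numbers $d_i(x)$ do not. Extend $z$ periodically, so that $\nu_{i+L}=\nu_i+t$. For $1\le i\le L$, put $\ell_{i+L}(x)=-\ell_i(x)$ and $d_{i+L}(x)=-\sigma d_i(x)$.

**Lemma 3.** (a) *All words using $x$ agree on $T_x$, and all words using $(x,a)$ agree on $T_{x,a}$.*

(b) *If $z$ uses $x$, then*
$$\ell_j(x)-\ell_{j'}(x)=\sum_{j\le i<j'}d_i(x)R^{\nu_i(z)},\qquad1\le j<j'\le2L. \tag{7}$$

(c) *Let $z\in Z$ and $\vartheta>0$. Suppose that each state $x$ used by $z$ has a set $G_x\subseteq[1,L]$ such that*

- (i) *$\ell_i(x)\ge\vartheta\,\ell_j(x)$ for all $i,j\in G_x$;*
- (ii) *some stage of $G_x\setminus T_{x,\varphi_z(x)}$ belongs to $G_{x'}$ for every successor $x'$ of $(x,\varphi_z(x))$.*

*Then $\beta(M')\ge\vartheta$.*

*Proof.* (a) All terms in (3) are nonnegative. So, if $z$ uses $x$, both $v_x^{\varphi_z}$ and $g(x,\varphi_z(x))$ are supported on $E_z$. A nonzero coordinate $(i,u,a)$ of the latter forces $z_i=a$. The functional $d_{i,a}$ vanishes on vectors supported on $E_z$ unless $z_i=a$, so $d_{i,a}(x)\ne0$ also forces $z_i=a$.

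(b) On vectors supported on $E_z$, the definitions give $d_iR^{\nu_i}=\ell_i-\ell_{i+1}$ for $i<L$. Since $\sigma=R^{-\nu_L}$, they also give $d_LR^{\nu_L}=\ell_L+\ell_1=\ell_L-\ell_{L+1}$. The extension preserves this identity. Now sum over $i$.

(c) Put $\lambda(x)=\max_{i\in G_x}\ell_i(x)$ if $z$ uses $x$, and $\lambda(x)=0$ otherwise. All levels of $x_0'$ equal $1/(2\sigma)$, so $\lambda\neq0$. If $i$ is the stage in (ii), then (3) gives
$$\vartheta\lambda(x)\le\ell_i(x)=\sum_{x'}p'(x'\mid x,\varphi_z(x))\,\ell_i(x')\le(P'_{\varphi_z}\lambda)(x),$$
where the sum is over successors. Hence $(P'_{\varphi_z})^m\lambda\ge\vartheta^m\lambda$ for all $m$, and the spectral radius is at least $\vartheta$. ∎

It remains to show that, in a small reformulation, some word uses only states whose levels are nearly constant on a large set of stages.

## 4. Exponential lower bounds

In this section $k=6$, so that $n=12b$. To treat two theorems together, let $|\cdot|_*$ be any absolute value on the field $\mathbb R$. That is, it is multiplicative, satisfies the triangle inequality, and is positive away from 0. We assume that
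$$|R|_*=Q^2,\qquad Q\ge8.$$
Theorem 1 uses the ordinary absolute value.

### 4.1. Cancellation in sparse sums

Call two numbers $U,U'$ *separated* if
$$\min\{|U|_*,|U'|_*\}\le(3/Q)\max\{|U|_*,|U'|_*\}.$$

**Lemma 4.** *Let $\delta_1,\dots,\delta_{5b}$ be real numbers, at most $b/60+1$ of them nonzero, and let $z$ be uniform on $\{0,1\}^{5b}$. With probability at least $1-27\cdot2^{-b/60}$, there is a set $Y$ with $|Y|<b/10$ such that*
$$\sum_{j\le i<j'}\delta_iR^{\nu_i}\quad\text{and}\quad\sum_{j'\le i<j''}\delta_iR^{\nu_i} \tag{8}$$
*are separated for all $j<j'<j''$ in $[1,5b]\setminus Y$.*

*Proof.* Let $T=\{i:\delta_i\neq0\}$ and $r=|T|$. We may assume $r\ge1$. For an interval with endpoints in $T$, put $U[i,i']=\sum_{l=i}^{i'}\delta_lR^{\nu_l}$. Call two numbers *close* if they are nonzero and the ratio of their absolute values lies strictly between $1/Q$ and $Q$.

Define *tight* intervals recursively. Each singleton of $T$ is tight. If $[i,h]$ and $[h',i']$ are tight, $h<h'$, and their sums are close, then $[i,i']$ is tight. In that case we call $[i,h]$ and $[h',i']$ its children, and $(h,h']$ its *gap*.

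Start with the singletons of $T$. While two current intervals have close sums, replace them, and all current intervals between them, by the smallest interval containing both. This ends with disjoint tight intervals that cover $T$, no two of which have close sums. Let $Y$ be the union of the sets $(i,i']$ over the final intervals $[i,i']$.

If $j,j',j''\notin Y$, the two sums in (8) are sums over disjoint collections of final intervals. Any two nonzero terms differ in absolute value by a factor of at least $Q$. So the absolute value of each sum lies between $1/2$ and $3/2$ times that of its largest term, or is zero if it has no nonzero term. The two sums are therefore separated.

We now bound the probability that $|Y|\ge b/10$. The final intervals and their descendants form a binary forest with at most $r$ leaves, whose gaps partition $Y$. Encode the forest by writing a dot for each element of $T$ and a pair of brackets around each nonsingleton interval. This string determines the forest, and it has fewer than $3r$ letters from a three-letter alphabet. So there are at most $27^r$ possible forests.

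Fix one forest, and reveal the bits of $z$ gap by gap, children before parents. When the gap $(h,h']$ of $[i,i']$ is reached, the bits in $(i,h]$ and $(h',i']$ are known. They determine $R^{-\nu_h}U[i,h]$ and $R^{-\nu_{h'}}U[h',i']$. Since $|R|_*=Q^2$, at most one value of the integer $\nu_{h'}-\nu_h$ makes the two sums close. Any $b$ consecutive weights $\omega_l$ are distinct powers of 2, so this value has conditional probability at most $2^{-\min\{h'-h,\,b\}}$.

A fixed forest whose gaps have total length at least $b/10$ therefore occurs with probability at most $2^{-b/10}$. Finally, $27^r2^{-b/10}\le27\cdot2^{-b/60}$. ∎

**Lemma 5.** *Consider a normal form for $M(b,6,R)$ of size less than $2^{b/72}/500$, in which every pair has at most two successors. Then there are $z\in Z$ and sets $G_x$ that satisfy* (ii) *of Lemma 3(c) and*
$$|\ell_i(x)|_*\ge\Big(\frac{Q-6}{Q+6}\Big)^2|\ell_j(x)|_*,\qquad i,j\in G_x, \tag{9}$$
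*for every state $x$ used by $z$.*

*Proof.* Choose $z$ uniformly from $Z$. Any five blocks determine the sixth. By (6), an event depending on five blocks therefore has at most 6 times its probability under independent uniform bits.

Call a state $x$ *heavy* if $|T_x|>b/60$, and a pair $(x,a)$ heavy if $|T_{x,a}|>b/60$. Such a set has more than $b/72$ elements outside some block. By Lemma 3(a), a given heavy state or pair is used with probability at most $6\cdot2^{-b/72}$.

For a state $x$ that is not heavy, apply Lemma 4 to the coefficients $d_i(x)$ in each of the windows
$$[1,5b],\qquad[2b+1,7b],\qquad[4b+1,9b].$$
Each window involves five distinct blocks and at most $|T_x|+1$ nonzero coefficients. The bits before a window multiply all its terms by a common factor, which does not affect separation. So the conclusion of Lemma 4 fails in some window with probability at most $3\cdot6\cdot27\cdot2^{-b/60}\le486\cdot2^{-b/72}$.

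There are no more states than pairs, and $486+6<500$. Hence some $z\in Z$ uses no heavy state or pair, and satisfies the conclusion of Lemma 4 in all three windows for every state it uses. For such a state $x$, let $Y_x$ be the union of the three exceptional sets, reduced modulo $L$. Put $G_x=B_1\setminus Y_x$. We have $|Y_x|<3b/10$, and (ii) follows from $3\cdot3b/10+b/60<b$.

To prove (9), fix $j_2\in B_3\setminus Y_x$ and $j_3\in B_5\setminus Y_x$, and let $j_1\in G_x$. Suppressing $x$, put
$$U_1=\ell_{j_1}-\ell_{j_2},\qquad U_2=\ell_{j_2}-\ell_{j_3},\qquad U_3=\ell_{j_3}+\ell_{j_1}.$$
Apply (7) to the triples $(j_1,j_2,j_3)$, $(j_2,j_3,j_1+L)$ and $(j_3,j_1+L,j_2+L)$, one in each window. This shows that $U_1,U_2,U_3$ are pairwise separated. Let $W$ be the largest of their absolute values. Since
$$2\ell_{j_1}=U_1+U_2+U_3,\qquad2\ell_{j_2}=-U_1+U_2+U_3,$$
both $|2\ell_{j_1}|_*$ and $|2\ell_{j_2}|_*$ lie between $(1-6/Q)W$ and $(1+6/Q)W$. Comparing two stages of $G_x$ through $j_2$ gives (9). ∎

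### 4.2. Reformulations with a prescribed horizon

We can now prove the main result. By Remark 1, it is optimal up to the constant in the exponent, which we have not tried to optimize.

**Theorem 1.** *Let $H\ge1$, let $b\ge1$ be an integer, and put $R=(25bH)^2$. The model $M(b,6,R)$ has $n=12b$ states and at most two actions per state. Every reformulation of it with effective horizon at most $H$ has size at least $2^{n/1728}/25$.*

*Proof.* Let $M'$ be a reformulation of size $s<2^{b/144}/25$. Each pair has at most $s\le2^b$ successors. Replace the random choice among them by a binary tree of depth at most $b$, whose new states have one action, total rate 1, and $f=0$. This gives a reformulation $M''$ with at most two successors per pair and size at most $s^2<2^{b/72}/500$.

Each jump of $M'$ has become at most $b$ jumps of $M''$. The spectral radius is the exponential decay rate, in the number of jumps, of the largest survival probability. Therefore
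$$\beta(M')\ge\beta(M'')^b. \tag{10}$$

Apply Lemma 5 to a normal form of $M''$, with the ordinary absolute value and $Q=25bH$. The levels are nonnegative, so Lemma 3(c) gives
$$\beta(M'')\ge\Big(\frac{Q-6}{Q+6}\Big)^2\ge1-\frac{24}Q .$$
By (10), $\beta(M')\ge1-24b/Q>1-1/H$. Thus $H(M')>H$. ∎

For acyclic reformulations the bound persists when failures are rare and absorption is fast. The proof uses an extension of the 2-adic absolute value to $\mathbb R$, a device familiar from Monsky's theorem [8]. Such an extension exists because $\mathbb R$ embeds, as a field, in an algebraic closure of $\mathbb Q_2$.

**Theorem 2.** *Let $b\ge1$ and $m\ge6$ be integers, and let $M=M(b,6,1+2^{-m})$, with $n=12b$ states. Every acyclic reformulation of $M$ has size at least $2^{n/1728}/25$. For fixed $b$, we have $J(M)\le2n+4$ for all large $m$, and $\beta(M)\to0$ as $m\to\infty$.*

*Proof.* Let $M'$ be a reformulation of smaller size, and form $M''$ as in the preceding proof. For the 2-adic absolute value, $|R|_*=2^m\ge64$, so Lemma 5 applies to a normal form of $M''$. By (9), the levels on each $G_x$ are either all zero or all positive. There are finitely many levels, so (i) of Lemma 3(c) holds for some $\vartheta>0$. Hence $\beta(M'')>0$, and $M'$ is not acyclic by (10).

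As $m\to\infty$, we have $R^t\to1$, so (5) gives the bound on $J(M)$. The matrices $P_\varphi$ converge to nilpotent matrices, so $\beta(M)\to0$. ∎

## 5. The trade-off between size and horizon

We now fix the model and vary the permitted horizon. Take $k=2b$ and $R=2$, so that $n=4b^2$. Let $s_b(H)$ be the least size of a reformulation of $M(b,2b,2)$ with effective horizon at most $H$.

**Theorem 3.** *If $b\ge3$, $H\ge1$ and $\log(4H)\le2^b$, then*
$$\frac1{4b^3}\cdot\frac{2^b}{\log(4H)}\le s_b(H)\le128\,b^4\cdot\frac{2^b}{\log(4H)} .$$

By (5), this model has $\log J=b2^b+O(b)$. So $s_b(H)$ equals $\log J/\log(4H)$ up to powers of $\log\log J$. In particular, a reformulation of size polynomial in $n$ has effective horizon at least $J^{1/\mathrm{poly}(n)}$ for large $n$.

*Proof. Lower bound.* Consider a normal form of size $s$ with $\beta(M')\le1-1/H$.

Call a pair $(x,a)$ *crowded* if the union of $T_x$, $T_{x,a}$ and the sets $T_{x'}$ over its successors has at least $2b$ elements. A word using a pair also uses its successors. By Lemma 3(a), a crowded pair is therefore used by at most $2^{b(k-2)}$ words. For any other pair, one of the $k=2b$ blocks avoids this union.

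Call a block *free* for $x$ if it avoids $T_x$. If $z$ uses $x$, then, by (7), the levels of $x$ have a common value $\ell_B$ on each free block $B$. Say that $z$ is *uneven* at $x$ if it uses $x$ and, for two free blocks $B$ and $B'$,
$$|\ell_B-\ell_{B'}|\ge\frac{\ell_B+\ell_{B'}}{2H-1}>0. \tag{11}$$

Fix $x$, two free blocks with $B$ before $B'$, and the bits outside these blocks. The word $z\in Z$ is then determined by the value $\zeta$ of $B$. For $i$ before $B$ or after $B'$, the exponent $\nu_i$ does not depend on $\zeta$. For $i$ between the blocks, it equals $\zeta$ plus a constant. Hence (7) gives
$$\ell_B+\ell_{B'}=d_L(x)2^t-\sum_{i\text{ before }B}d_i(x)2^{\nu_i}+\sum_{\substack{i\text{ after }B'\\ i<L}}d_i(x)2^{\nu_i}=C,$$
$$\ell_B-\ell_{B'}=\sum_{i\text{ between }B\text{ and }B'}d_i(x)2^{\nu_i}=D\,2^\zeta,$$
where $C$ and $D$ do not depend on $\zeta$. Levels are nonnegative, so (11) implies $0<C/(2H-1)\le|D|2^\zeta\le C$. This allows at most $\log(4H)$ values of $\zeta$. Thus at most $\binom k2 2^{b(k-2)}\log(4H)$ words are uneven at $x$.

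Suppose that some $z\in Z$ uses no crowded pair and is uneven at no state. Let $G_x$ be the union of the free blocks of $x$. Then (ii) of Lemma 3(c) holds. For any two levels on $G_x$, either both vanish or the smaller exceeds $1-1/H$ times the larger. So (i) holds with some $\vartheta>1-1/H$, contradicting the bound on $\beta(M')$.

No such word exists, and (6) gives
$$s\Big(1+\binom k2\log(4H)\Big)2^{b(k-2)}\ge\frac{2^{b(k-1)}}k .$$
The expression in parentheses is at most $\frac12k^2\log(4H)$. Substituting $k=2b$ proves the lower bound.

*Upper bound.* Fix $0\le j\le b$. Call stage $i$ *coarse* if $\omega_i\ge2^j$, and *fine* otherwise. We remove the failures at coarse stages and compensate in the costs, as in importance sampling.

The new states are $o$ and the triples $(i,u,h)$, where $h$ is a subset sum of the coarse weights among $\omega_i,\dots,\omega_L$. All total rates equal 1, and $(L+1,a,0)$ means $\Delta$.

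- At $o$, the actions are the values $h$ possible at stage 1. Action $h$ has $f=e_o/(\sigma+2^{-h})$. It leads to $(1,0,h)$ with probability $2^{-h}/(\sigma+2^{-h})$, and otherwise to $\Delta$.
- At $(i,u,h)$, action $a$ has $f=2^he_{(i,u,a)}$. If $i$ is coarse, it leads to $(i+1,a,h-\omega_ia)$ and is admissible only if that state exists. If $i$ is fine, it leads to $(i+1,a,h)$ with probability $2^{-\omega_ia}$, and otherwise to $o$.

A deterministic stationary policy acts along a word $z$ whose coarse stages contribute to $\nu_L(z)$ the value $h$ chosen at $o$. Every word occurs. One passage from $o$ contributes, in expectation, $1/(\sigma+2^{-h})$ to coordinate $o$ and $2^{-\nu_{i-1}}/(\sigma+2^{-h})$ to coordinate $(i,z_{i-1},z_i)$. It ends in absorption with probability
$$\frac{\sigma+2^{-\nu_L}}{\sigma+2^{-h}}\ge2^{-(\nu_L-h)}\ge2^{-k(2^j-1)}.$$
Dividing the contributions by this probability gives (4). Thus $\mathcal V'=\mathcal D$, and we have a reformulation.

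There are at most $k2^{b-j}$ values of $h$, so the size is at most $4Lk2^{b-j}=16b^32^{b-j}$. Since $b\ge3$, the expected number of jumps is at most $2(L+1)2^{k(2^j-1)}\le2^{k2^j}$. For $j=0$ the model is acyclic.

Take the largest $j\geq 0$ with $k2^j\le\log H$, or $j=0$ if there is none. Then $j\le b$, the effective horizon is at most $H$, and $2^j\ge\log(4H)/(8b)$. The upper bound follows. ∎

## 6. Examples

Both examples use the Hoffman–Veinott transformation [3], [11]. Let $\mu>0$ on $X$ satisfy
$$\sum_{x'\in X}p(x'\mid x,a)\mu(x')<\mu(x),\qquad(x,a)\in K.$$
Replace the jump probabilities on $X$ by $p(x'\mid x,a)\mu(x')/\mu(x)$, send the remaining probability to $\Delta$, and choose any positive total rates. Under each deterministic stationary policy, the expected number of visits to $x$ is multiplied by $\mu(x)/\mu(x_0)$. So the coordinates of $\mathcal D$ are multiplied by positive constants. The two models therefore have the same reformulations, up to rescaling $f$.

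**Example 1** (Uniformization). Take the model of Theorem 1, and let $\mu(x)$ be the largest expected number of jumps from $x$. Choose the total rates so that absorption always occurs at rate 1. The result is a CTMDP with discount rate 1, and Theorem 1 gives the following statement.

**Proposition 1.** *For every $\beta\in(0,1)$ and every positive multiple $n$ of 12, there is a CTMDP with discount rate 1, $n$ states and at most two actions per state whose discrete-time reformulations with discount factor at most $\beta$ all have size at least $2^{n/1728}/25$.*

So the dependence of the discount factor on the rates in uniformization cannot be removed by any reformulation of subexponential size.

**Example 2** (Value iteration). A *backward recursion* of length $s$ is a sequence of functions $F_1,\dots,F_s$ of the cost vector $c$. Each $F_l$ is a linear form, or $\min\{F_i,F_j\}$, or $\alpha F_i+\alpha'F_j$, where $i,j<l$ and $\alpha,\alpha'\ge0$. The coefficients may depend on the transition law in any way. Finitely many applications of the operator in [4, Equation (3)], started from a function linear in $c$, give such a recursion.

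**Proposition 2.** *For every $\beta\in(0,1)$ and every positive multiple $n$ of 12, there is a discrete-time model with discount factor $\beta$, at most two actions per state, and $n$ states besides a cost-free one, with the following property. Every backward recursion whose last term equals the optimal value for all $c\ge0$ has length at least $2^{n/1728}/50$.*

*Proof.* Transform the model of Theorem 2 with $\mu(o)=1$, $\mu(i,u)=(\beta/2)^i$ and unit total rates. For large $m$, every row of the transformed jump matrices on $X$ sums to at most $\beta$. Adding a cost-free state gives a discrete-time model with discount factor $\beta$.

Given a recursion of length $s$, choose $C\ge1$ exceeding all the sums $\alpha+\alpha'$. Form a model with states $1,\dots,s$, initial state $s$ and unit total rates, as follows.

- If $F_l$ is a linear form, state $l$ has one action, with cost rate $C^{s-l}F_l(c)$.
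- If $F_l=\min\{F_i,F_j\}$, it has two cost-free actions, which lead to $i$ and to $j$ with probabilities $C^{i-l}$ and $C^{j-l}$, respectively.
- If $F_l=\alpha F_i+\alpha'F_j$, it has one cost-free action, which leads to $i$ and $j$ with probabilities $\alpha C^{i-l}$ and $\alpha'C^{j-l}$.

All remaining probability goes to $\Delta$. By induction, the optimal value at $l$ is $C^{s-l}F_l(c)$. This is an acyclic reformulation of size at most $2s$, so Theorem 2 applies. ∎

## 7. Conclusion

The gap between absorbing and discounted models noted in [4] is already exponential for finite models with two actions per state. If the discount factor is prescribed, even as an arbitrary function of the number of states $n$, the worst-case size of an exact reformulation is $2^{\Theta(n)}$. The same is true for the passage from discounted to acyclic models. For the restart models of Section 5, the least size is inversely proportional to the logarithm of the permitted horizon, up to factors polynomial in $n$.

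These bounds have two limitations. They are exponential in the number of states, not in the bit length of the rates, which have exponentially many digits in our examples. They also concern exact reformulations with linear cost maps, together with the approximations of Remark 2. We make no claim about other notions of approximation.
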